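# The size of linear programs for Kuznetsov's independence condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuznetsov's extension of two credal sets with $m$ and $n$ facets is described by $mn$ linear inequalities. We ask how many of them can be saved with auxiliary variables. One marginal can always be compressed. The main result is that compressing both can be impossible, even for two ternary variables. Regular polygons with $m$ and $n$ sides have descriptions with $O(\log m)$ and $O(\log n)$ inequalities, yet their Kuznetsov's extension and their strong extension need $\Theta(m\log n)$, provided that $n\ge m^{80\lceil\log\log m\rceil}$. For all $m,n\ge3$, the cheapest joint set that has these marginals and satisfies Kuznetsov's condition needs $\Theta(\log m\log n)$ inequalities. If the second polygon is replaced by a disc, both extensions need $\Theta(m)$ three-dimensional second-order cones.

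**Keywords**

Credal sets, lower expectations, Kuznetsov's extension, strong extension, extension complexity.

## 1 Introduction

Two variables $X$ and $Y$ obey Kuznetsov's condition [10] if interval arithmetic gives the exact range of the expectation of every product:

$$\mathbb E[f(X)g(Y)]=\mathbb E[f(X)]\times\mathbb E[g(Y)].\tag{1}$$

Here $\mathbb E[\cdot]$ is the interval between the lower and the upper expectation. The largest joint credal set that has given marginals and obeys (1) is called Kuznetsov's extension.

Cozman [5] showed that this set is defined by the products of the facets of the marginals. With $m$ and $n$ facets, every lower expectation is therefore the value of a linear program with $mn$ inequalities. Further properties and algorithms were given by Cozman and de Campos [6].

A credal set may have a description much shorter than its list of facets. With auxiliary variables, a regular polygon with $n$ sides takes only $O(\log n)$ inequalities [2, 8]. This paper determines how much of that saving survives a judgement of independence. For two ternary variables whose credal sets are regular polygons with $m$ and $n$ sides, the least number of inequalities is as follows. Logarithms are in base two.

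| Joint credal set | Inequalities | Range |
|---|---|---|
| Epistemic extension | $\Theta(\log m+\log n)$ | $m,n\ge3$ |
| Cheapest set that satisfies (1) | $\Theta(\log m\cdot\log n)$ | $m,n\ge3$ |
| Kuznetsov's extension; strong extension | $\Theta(m\log n)$ | $m\ge3$, $n\ge m^{80\lceil\log\log m\rceil}$ |

The first row and all the upper bounds are elementary (Section 3). The second row is proved in Section 4. The third is the main result (Section 5). It says that one can do no better, up to a constant factor, than to repeat the entire program of the second marginal for every facet of the first. In Section 6 we deduce a tight bound for second-order cone programs.

Kuznetsov's extension and the strong extension correspond to the maximal and minimal tensor products of cones [1]; the polyhedral case is studied in [3]. The least number of inequalities is known as extension complexity. In fixed dimension, lower bounds have been obtained by counting faces, which here gives only $\Omega(\log mn)$, and by using generic coordinates [8, 11], which would make the marginals themselves expensive. A bound proportional to $m$ is not automatic: the $m$ repetitions constrain a single vector with nine entries, and even for Cartesian products sizes need not add [12]. The closest result for second-order cones is Fawzi's theorem that finitely many of them cannot describe the $3\times3$ positive semidefinite matrices [7].

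Our proofs use factorizations of slack matrices [9, 16] and the hyperplane separation method (see [14]). The comparison of scales in Lemma 3 is in the spirit of the high-low method for point-line incidences [4, 13].

## 2 Credal sets, descriptions, factorizations

Variables take finitely many values. A *credal set* is a nonempty closed convex set of densities, with lower and upper expectations $\underline E$ and $\overline E$. The sets $K$ for $X$ and $K'$ for $Y$ are assumed to have nonempty interior in their probability simplices. The letters $f$, $g$ and $h$ stand for functions of $X$, of $Y$, and of both. A facet of $K$ is identified with a function whose expectation is zero on the facet and positive on the rest of $K$. We write $\operatorname{cone}K$ for the nonnegative multiples of members of $K$.

The *strong extension* $K\otimes K'$ is the convex hull of the products $p(X)q(Y)$ with $p\in K$ and $q\in K'$. When lower probabilities are positive, the *epistemic extension* consists of the densities $P$ with $P(\cdot,y)\in\operatorname{cone}K$ and $P(x,\cdot)\in\operatorname{cone}K'$ for all $x,y$ [15].

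A *linear description of size $r$* of a credal set $J$ is a system of $r$ linear inequalities and any number of linear equations, in the density and in auxiliary variables, whose solution set projects onto $J$. The least size is denoted by $\operatorname{lp}(J)$. In a *second-order description*, each of the $r$ inequalities has the form $(\xi_1^2+\xi_2^2)^{1/2}\le\xi_0$ with affine $\xi_i$. The least size is then denoted by $\operatorname{soc}(J)$.

We use the factorization theorems of Yannakakis [16] and of Gouveia, Parrilo and Thomas [9]. If $J$ has a description of size $r$, then

$$E_P[h]-\underline E[h]=\sum_{\nu=1}^r\operatorname{tr}\big(U_\nu(P)V_\nu(h)\big)\qquad\text{for all }P\in J\text{ and all }h.\tag{2}$$

The factors are nonnegative numbers in the linear case and $2\times2$ positive semidefinite matrices in the second-order case.

Take finitely many densities in $J$ and finitely many functions with $\underline E[h]\ge0$. We call the matrix of their expectations a *slack matrix* of $J$, also after transposition or positive rescaling of rows and columns. By (2), a slack matrix is a sum of:

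* at most $\operatorname{lp}(J)+1$ matrices $u(a)v(b)$ with $u,v\ge0$;
* at most $4\operatorname{soc}(J)+1$ matrices $(x(a)\cdot y(b))^2$ with $x(a),y(b)\in\mathbb R^2$.

The extra term accounts for $\underline E[h]$. For the second statement, split each $2\times2$ factor into two of rank at most one.

Our examples are the following ternary credal sets. Let $e_1,e_2$ be an orthonormal basis of the vectors in $\mathbb R^3$ with sum zero. Give the coordinates $x=(x_0,x_1,x_2)$ to the vector
$$x_0\left(\tfrac13,\tfrac13,\tfrac13\right)+\tfrac16(x_1e_1+x_2e_2).$$
Functions become linear forms in $x$, and joint densities become $3\times3$ matrices whose entry $(0,0)$ is 1. Put
$$\gamma(\theta)=(1,\cos2\theta,\sin2\theta),\qquad R_m=\{x:\ x_0=1,\ \gamma(\pi i/m)\cdot x\ge0\text{ for }0\le i<m\}.$$

For $m\ge3$ this is a regular polygon, circumscribed about the disc $R_\infty$ obtained by imposing the inequality for every $\theta$. All its members are strictly positive densities. Its vertices are $G_m\gamma(\pi i/m)$ for an invertible matrix $G_m$. The extreme points of the disc are the vectors $\gamma(\theta)$, so we let $G_\infty$ be the identity. It is known that $\operatorname{lp}(R_m)=\Theta(\log m)$ [2, 8].

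## 3 Kuznetsov's extension and its shorter descriptions

Let $K\boxtimes K'$ be the set of arrays $P(X,Y)$ with total mass one such that

$$E_P[fg]\ge0\quad\text{whenever }\underline E[f]\ge0\text{ and }\underline E[g]\ge0.\tag{3}$$

For polytopes it suffices to let $f$ and $g$ run over the facets. The next theorem collects results from [5, 6]; we include a short proof.

**Theorem 1** *The set $K\boxtimes K'$ is Kuznetsov's extension of $K$ and $K'$. If $K$ and $K'$ are polytopes, a credal set $J$ has these marginals and satisfies (1) if and only if $K\otimes K'\subseteq J\subseteq K\boxtimes K'$.*

*Proof.* Condition (1) implies (3). Conversely, let $P$ satisfy (3). Taking indicators shows that $P$ is a density, and taking $g=1$ or $f=1$ shows that its marginals lie in $K$ and $K'$.

Any $f$ can be written as $\underline E[f]f_0+\overline E[f]f_1$, with $f_0+f_1=1$ and $\underline E[f_i]\ge0$. Indeed, take $f_1=(f-\underline E[f])/(\overline E[f]-\underline E[f])$, or $f_1=1$ if $f$ is constant. Write $g$ in the same way. The four numbers $E_P[f_ig_j]$ are nonnegative and add to one, so $E_P[fg]$ lies in the interval product. Product densities attain the endpoints of that interval. Hence every credal set between $K\otimes K'$ and $K\boxtimes K'$ satisfies (1) and has the required marginals.

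Now let $J$ satisfy (1), and let $p$ and $q$ be vertices of its marginals. Choose $f$ and $g$ with lower expectation zero, attained only at $p$ and at $q$. Some $P\in J$ has $E_P[(1+f)(1+g)]=1$, and by (3) its marginals are $p$ and $q$. For each facet $f'$ through $p$, the vector $\sum_xf'(x)P(x,\cdot)$ lies in $\operatorname{cone}K'$ and has mass zero, so it vanishes. These facets span $p^\perp$. Thus every $P(\cdot,y)$ is a multiple of $p$, and $P=pq$. $\square$

**Theorem 2** *Let $K$ and $K'$ be polytopes, where $K$ has $m$ facets and $m'$ vertices. Then*
$$\operatorname{lp}(K\boxtimes K')\le m\operatorname{lp}(K'),\qquad\operatorname{lp}(K\otimes K')\le m'\operatorname{lp}(K').$$
*Moreover, some credal set $J$ with these marginals satisfies (1) and has $\operatorname{lp}(J)\le\operatorname{lp}(K)\operatorname{lp}(K')$.*

*Proof.* Let $f_i$ and $g_j$ be the facets, and let $V$ and $V'$ be the factors in (2) for smallest descriptions of $K$ and $K'$. A vector $q$ lies in $\operatorname{cone}K'$ exactly when there is $w\ge0$ with $g_j\cdot q=\sum_\nu w_\nu V'_\nu(g_j)$ for all $j$. This uses $\operatorname{lp}(K')$ inequalities.

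Kuznetsov's extension is given by normalization and the $m$ conditions $\sum_xf_i(x)P(x,\cdot)\in\operatorname{cone}K'$. The strong extension consists of the normalized sums $\sum_ap_aq_a$, where $p_a$ runs over the vertices of $K$ and $q_a\in\operatorname{cone}K'$. This proves the first two bounds.

Define $J$ by normalization and
$$E_P[f_ig_j]=\sum_{\nu,\nu'}w_{\nu\nu'}V_\nu(f_i)V'_{\nu'}(g_j)\quad\text{for all }i,j,\qquad w\ge0.$$
It contains all product densities and lies in $K\boxtimes K'$, so Theorem 1 applies. $\square$

In particular, if $X$ is binary then Kuznetsov's extension costs at most twice as much as $K'$.

The epistemic extension of $R_m$ and $R_n$ is defined by three memberships in each marginal cone, and it projects onto both marginals. Its size is therefore $\Theta(\log m+\log n)$.

## 4 Bounding all sets that satisfy Kuznetsov's condition

To bound a description from below, we assign a weight to a slack matrix and show that each term of a factorization carries little of it. Our slack matrices behave like squared distances, and each dyadic scale of distance receives the same weight. The first lemma prevents a single term from serving many scales.

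Let $d\in\{1,2\}$. A *shape* is a vector $s$ of $d$ nonnegative integers, and $|s|$ is their sum. Shapes are compared coordinatewise. A *box of shape $s$* is a product of intervals $[j_i2^{s_i},(j_i+1)2^{s_i})$ with integer $j_i$. We write $M_sv(y)$ for the mean of $v$ on the box of shape $s$ that contains $y$.

**Lemma 1** *Let $v\ge0$ be a measurable function on $\mathbb R^d$ with finitely many values. Let $L\ge1$ be a shape, and let $S$ be a set of shapes between $1$ and $L$. There are functions $\phi_\alpha$, $\alpha\in\mathbb Z$, with the following properties.*

*(a) $M_L\phi_\alpha=0$ and $M_L\sum_\alpha\phi_\alpha^2\le M_L1_{\{v>0\}}$. If $d=1$, then $|\phi_\alpha|\le L/3$.*

*(b) Fix $y$ and $\alpha$. Suppose that for every $0\le s\le L$ we have $4^\alpha v<4^{|s|}$ on the box of shape $s$ containing $y$, and that $v=0$ on that box if some $s_i=0$. Then*
$$\sum_{s\in S}4^{\alpha-|s|}M_sv(y)=2\phi_\alpha(y).$$

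*Proof.* For $d=1$ put $D_s=M_s-M_{s-1}$. For $d=2$ let $D_s$ be the product of these operators in the two coordinates. On each box of shape $L$, the operators $D_s$ with $1\le s\le L$ are, up to sign, orthogonal projections. Their ranges are orthogonal to each other and to the constants. Define
$$\psi_e=4^{-e}\,v\,1_{\{v<4^e\}},\qquad c_s=\sum_{s'\in S,\ s'\ge s}4^{|s|-|s'|},\qquad\phi_\alpha=\frac12\sum_{1\le s\le L}c_sD_s\psi_{|s|-\alpha}.$$
Then $0\le\psi_e<1$ and $c_s\le(4/3)^d$. Summing a geometric series gives $\sum_{e\in\mathbb Z}\psi_e^2\le\frac{16}{15}1_{\{v>0\}}$.

Clearly $M_L\phi_\alpha=0$. By orthogonality and Bessel's inequality,
$$M_L\sum_\alpha\phi_\alpha^2\le\frac{64}{81}\sum_e\sum_sM_L(D_s\psi_e)^2\le\frac{64}{81}M_L\sum_e\psi_e^2\le M_L1_{\{v>0\}}.$$
For $d=1$ we have $|D_s\psi_e|\le1/2$, so $|\phi_\alpha|\le L/3$. This proves (a).

Under the hypothesis of (b), $M_sv(y)=0$ whenever some $s_i=0$. Telescoping gives $M_{s'}v(y)=\sum_{1\le s\le s'}D_sv(y)$. The number $D_sv(y)$ depends only on the values of $v$ on the box of shape $s$ containing $y$, and there $4^{\alpha-|s|}v=\psi_{|s|-\alpha}$. Hence
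$$\sum_{s'\in S}4^{\alpha-|s'|}M_{s'}v(y)=\sum_sc_s4^{\alpha-|s|}D_sv(y)=2\phi_\alpha(y).\qquad\square$$

This already shows that the last bound in Theorem 2 is tight up to a constant factor.

**Theorem 3** *For $m,n\ge3$, every credal set $J$ that has marginals $R_m$ and $R_n$ and satisfies (1) has $\operatorname{lp}(J)=\Omega(\log m\log n)$.*

*Proof.* Put $(n_1,n_2)=(m,n)$ and $L_i=\lfloor\log(n_i/2+1)\rfloor$, so that $L_i\ge\frac13\log n_i$. For $y,z$ in the box $[0,2^{L_1})\times[0,2^{L_2})$, define
$$H(y,z)=\prod_{i=1}^2\frac{n_i^2}{\pi^2}\sin^2\frac{\pi(\lfloor y_i\rfloor-\lfloor z_i\rfloor)}{n_i}.$$
The point $(1,-\cos2\eta,-\sin2\eta)$ lies in both polygons, and its product with $\gamma(\theta)$ is $2\sin^2(\theta-\eta)$. By Theorem 1, $J$ contains all products of such points, and products of facets have nonnegative expectation on $J$. So $H$ is a slack matrix of $J$, with rows and columns repeated.

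Give a function $F(y,z)$ the weight
$$\operatorname{Av}_y\sum_{1\le s\le L}4^{-|s|}\big(M_sF(y,\cdot)\big)(y),$$
where $y$ is uniform on the box. The $i$th factor of $H$ lies between $4/\pi^2$ and $1$ times $(\lfloor y_i\rfloor-\lfloor z_i\rfloor)^2$. For $s_i\ge1$, the variance of $2^{s_i}$ consecutive integers is $(4^{s_i}-1)/12\ge4^{s_i}/16$. The mean of that factor is thus at least $4^{s_i}/40$, and $H$ has weight at least $L_1L_2/1600$.

Consider a term $u(y)v(z)$ of a nonnegative factorization of $H$, and extend $v$ by zero. If $y$ and $z$ share a box of shape $s$, then $H(y,z)\le\prod_i(2^{s_i}-1)^2$. So wherever $u(y)>0$, Lemma 1(b) applies with $\alpha=\lfloor\log_4u(y)\rfloor$. Since $u(y)<4^{\alpha+1}$, the weight of the term is at most
$$8\operatorname{Av}_y\Big(\sum_\alpha\phi_\alpha(y)^2\Big)^{1/2}\le8,$$
by Lemma 1(a). Therefore $\operatorname{lp}(J)+1\ge L_1L_2/12800$. $\square$

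## 5 Bounding Kuznetsov's extensions

Kuznetsov's extension contains densities that are not mixtures of products. They yield a slack matrix of squared vertical distances between points and lines, where the facets of the first marginal supply the abscissas. We show that one term can serve neither many scales nor many abscissas.

Fix integers
$$\mu\ge2,\qquad k\ge1,\qquad\lambda\ge8k\log\mu,$$
and note that $\lambda\mu\le2^\lambda$. Fix a set $T\subseteq[0,\mu-1]$ whose points are at mutual distance at least 1, so that $|T|\le\mu$.

A *line* is a function $\ell(t)=at+b$ with $(a,b)\in[0,2^{7\lambda})^2$. Its values on $T$ lie in $[0,2^{8\lambda})$. We write $\operatorname{Av}$ for the mean over a uniformly chosen line. For a power of two $\sigma\le2^{7\lambda}$, cut the square of lines into squares of side $\sigma$, and let $\operatorname{Av}_\sigma$ be the conditional mean given the square.

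Given measurable sets $A_t\subseteq\mathbb R$, put
$$N(\ell)=\sum_{t\in T}1_{A_t}(\ell(t)).$$
The next lemma says that rapid oscillations at different abscissas are nearly uncorrelated.

**Lemma 2** *For $t\in T$, let $\phi_t$ be a measurable function from $\mathbb R$ to a Euclidean space, with $M_s\phi_t=0$, $\|\phi_t\|^2\le\Gamma$ and $M_s\|\phi_t\|^2\le M_s1_{A_t}$. Put $\Phi(\ell)=\sum_t\phi_t(\ell(t))$. Then*
$$\operatorname{Av}_\sigma\|\Phi\|^2\le\operatorname{Av}_\sigma N+\Gamma\mu^32^s/\sigma.$$

*Proof.* Put $w=2^s$ and fix a square of side $\sigma$. The function $\phi_t$ has an antiderivative that vanishes at all multiples of $w$. Hence its integral over any interval has norm at most $w\sqrt\Gamma$.

For $t\ne t'$, use the variables $a$ and $z=at'+b$; the Jacobian is 1. The variable $z$ ranges over an interval of length at most $\mu\sigma$. For fixed $z$, the variable $a$ ranges over an interval, and $\ell(t)=z+a(t-t')$ with $|t-t'|\ge1$. Integrating first in $a$ gives
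$$\operatorname{Av}_\sigma\big[\phi_t(\ell(t))\cdot\phi_{t'}(\ell(t'))\big]\le\Gamma\mu w/\sigma.$$

For $t=t'$, the function $\|\phi_t\|^2-1_{A_t}$ is at most $\Gamma$ and has nonpositive integral between consecutive multiples of $w$. Its integral over any interval is thus at most $2w\Gamma\le\mu w\Gamma$. Integrating first in $b$ gives
$$\operatorname{Av}_\sigma\|\phi_t(\ell(t))\|^2\le\operatorname{Av}_\sigma1_{A_t}(\ell(t))+\Gamma\mu w/\sigma.$$
Sum over the at most $\mu^2$ pairs $(t,t')$. $\square$

Suppose now that a measurable set $B$ of lines avoids all the sets $A_t$, so that $N=0$ on $B$. A line close to a member of $B$ may still meet many of these sets. We measure this by
$$I(\sigma)=\operatorname{Av}[1_B\operatorname{Av}_\sigma N]=\operatorname{Av}\big[(\operatorname{Av}_\sigma1_B)(\operatorname{Av}_\sigma N)\big].$$
The Cauchy–Schwarz inequality on each square, followed by Jensen's inequality, shows that for any function $\Psi$ of the line,

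$$\operatorname{Av}_\sigma\|\Psi\|^2\le\operatorname{Av}_\sigma N+1\quad\Longrightarrow\quad\operatorname{Av}\big[1_B\|\Psi\|\big]\le\sqrt{I(\sigma)+1}.\tag{4}$$

**Lemma 3** *If $N=0$ on $B$, there is a power of two $\sigma$ between $2^{6\lambda}$ and $2^{7\lambda}$ such that $\sqrt{I(\sigma)+1}\le2\mu^{2^{-k}}$.*

*Proof.* Choose a power of two $\rho$ with $\mu^3\le\rho\le\mu^4$, and put $\sigma_i=2^{7\lambda}\rho^{-2i}$ for $0\le i<k$. All these numbers are at least $2^{6\lambda}$. We claim that

$$I(\sigma_{i+1})\le\sqrt{I(\sigma_i)+1}+1.\tag{5}$$

Write $\sigma=\sigma_i$, $\sigma'=\sigma_{i+1}$ and $2^s=\sigma/\rho=\rho\sigma'$. Split $N=\Phi+\bar N$, where
$$\bar N(\ell)=\sum_t(M_s1_{A_t})(\ell(t)).$$
Since $N=0$ on $B$,
$$I(\sigma')=\operatorname{Av}\big[1_B(\operatorname{Av}_{\sigma'}\Phi-\Phi)\big]+\operatorname{Av}\big[1_B(\operatorname{Av}_{\sigma'}\bar N-\bar N)\big].$$

Lemma 2 applies to $\phi_t=1_{A_t}-M_s1_{A_t}$ with $\Gamma=1$. It gives
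$$\operatorname{Av}_\sigma(\operatorname{Av}_{\sigma'}\Phi-\Phi)^2\le\operatorname{Av}_\sigma\Phi^2\le\operatorname{Av}_\sigma N+1.$$
By (4), the first term is at most $\sqrt{I(\sigma)+1}$.

Each summand of $\bar N$ takes values in $[0,1]$. It is constant on the square of side $\sigma'$ containing $\ell$, unless $\ell(t)$ is within $\mu\sigma'$ of a multiple of $2^s$. As $\ell(t)$ is uniform modulo $2^s$, this has probability at most $2\mu/\rho$. The second term is therefore at most $2\mu^2/\rho\le1$, and (5) follows.

Finally, $I(\sigma_0)\le\mu$. Induction with (5) gives $I(\sigma_i)+1\le4\mu^{2^{-i}}$. Take $i=k-1$. $\square$

We can now define the weight. For a function $F(\ell,t,z)\ge0$, with $t\in T$ and $z\in[0,2^{8\lambda})$, put
$$W(F)=\operatorname{Av}\sum_{t\in T}\ \sum_{s=2\lambda+1}^{3\lambda}4^{-s}\big(M_sF(\ell,t,\cdot)\big)(\ell(t)).$$
The weight is linear and monotone. The constant function $4^\lambda$ has weight at most $\mu4^{-\lambda}\le1$.

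Call $F$ *admissible* if, for every integer $s\ge0$, we have $F(\ell,t,z)<4^s$ whenever $\ell(t)$ and $z$ share a box of shape $s$. In particular, an admissible $F$ is everywhere less than $4^{8\lambda}$.

**Lemma 4** *Let $F=u(\ell)v(t,z)$ be admissible, where $u,v\ge0$ are measurable and take finitely many values. Then $W(F)\le129\,\mu^{2^{-k}}$.*

*Proof.* We may assume that $\max v=1$, so that $u<4^{8\lambda}$. For $0\le i<8$ put
$$B_i=\{\ell:4^{i\lambda}\le u(\ell)<4^{(i+1)\lambda}\},\qquad v_i=4^{i\lambda}\,v\,1_{\{4^{i\lambda}v\ge1\}}.$$
Let $u_i=4^{\lfloor\log_4u\rfloor-i\lambda}$ on $B_i$, and $u_i=0$ elsewhere. Each $u_iv_i$ is at most $uv$, so it is admissible. Moreover,

$$uv\le4\sum_{i=0}^7u_iv_i+4^\lambda.\tag{6}$$

Indeed, if $u<1$, or if $\ell\in B_i$ and $v_i=0$, then $uv<4^\lambda$. In the remaining case $uv\le4u_iv_i$.

Fix $i$, and put $B=B_i$ and $A_t=\{z:v_i(t,z)>0\}$. On $B$ we have $u_i=4^{\alpha(\ell)}$ with $0\le\alpha(\ell)<\lambda$. Nonzero values of $u_iv_i$ are at least 1. So for $\ell\in B$, admissibility with $s=0$ shows that $A_t$ misses the unit interval containing $\ell(t)$. In particular $N=0$ on $B$. Take $\sigma$ from Lemma 3.

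Apply Lemma 1 to each $v_i(t,\cdot)$, extended by zero, with $d=1$, $L=3\lambda$ and $S=\{2\lambda+1,\dots,3\lambda\}$. Collect the resulting functions with $0\le\alpha<\lambda$ into a vector $\phi_t$, and put $\Phi(\ell)=\sum_t\phi_t(\ell(t))$. For $\ell\in B$, the hypothesis of Lemma 1(b) holds with $y=\ell(t)$ and $\alpha=\alpha(\ell)$. Hence
$$W(u_iv_i)=2\operatorname{Av}\big[1_B(\ell)\,\Phi_{\alpha(\ell)}(\ell)\big]\le2\operatorname{Av}\big[1_B\|\Phi\|\big].$$

By Lemma 1(a), Lemma 2 applies with $s=3\lambda$ and $\Gamma=\lambda^3$. Its error term is at most $\lambda^3\mu^32^{-3\lambda}\le1$. So (4) and Lemma 3 give $W(u_iv_i)\le4\mu^{2^{-k}}$. By (6), $W(F)\le128\mu^{2^{-k}}+1$. $\square$

We are ready for the main result.

**Theorem 4** *Let $m,n\ge3$, and let $J$ be $R_m\boxtimes R_n$ or $R_m\otimes R_n$. If $\mu$ and $k$ are integers with $2\le\mu\le m$, $k\ge1$ and $n\ge\mu^{80k}$, then*
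$$\operatorname{lp}(J)\ge c\,\mu^{1-2^{-k}}\log n,$$
*where $c>0$ is an absolute constant. In particular, $\operatorname{lp}(J)=\Theta(m\log n)$ whenever $n\ge m^{80\lceil\log\log m\rceil}$.*

*Proof.* Put $\lambda=\lfloor(\log n-3)/8\rfloor$. Since $\log n\ge80$, we have $\lambda\ge\frac1{10}\log n\ge8k\log\mu$. Define
$$t(\theta)=\frac m\pi\tan\theta,\qquad z(\eta)=\frac n{2\pi}\tan\eta,$$
$$T=\{t(\pi i/m):0\le i\le\mu/4\},\qquad Z=\{z(\pi j/n):0\le j\le n/4\},$$
with integer $i,j$. On $[0,\pi/4]$ the derivative of the tangent lies between 1 and 2. So $T$ lies in $[0,\mu-1]$, has gaps at least 1, and has at least $\mu/4$ points. The set $Z$ starts at zero and has gaps between $1/2$ and $1$. As $n\ge2^{8\lambda+3}$, it meets every interval $[j,j+1)$ contained in $[0,2^{8\lambda})$.

For a line $\ell$, the expression
$$\cos\theta\cos\eta\,\big(\ell(t(\theta))-z(\eta)\big)$$
is a nonzero bilinear form in $(\cos\theta,\sin\theta)$ and $(\cos\eta,\sin\eta)$. Its square can therefore be written as $\gamma(\theta)^{\mathsf T}P_\ell\,\gamma(\eta)$ for a $3\times3$ matrix $P_\ell$. This matrix has two uses.

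(i) Its entry $(0,0)$ is the mean of the square over $\theta$ and $\eta$, and so is positive. After division by that entry, $P_\ell$ satisfies (3). It is thus a density in $R_m\boxtimes R_n$, and we evaluate it on products of facets.

(ii) The matrix $G_m^{-\mathsf T}P_\ell G_n^{-1}$ represents a function with nonnegative expectation at every product of vertices, and hence on $R_m\otimes R_n$. We evaluate it on those products.

In either case, after rescaling, the numbers $(\ell(t)-z)^2$ form a slack matrix of $J$. Here $\ell$ runs over any finite set of lines, and $(t,z)$ runs over $T\times Z$.

Group the lines by the vector $(\lfloor\ell(t)\rfloor)_{t\in T}$, and let $\ell^*$ be a fixed representative of the group of $\ell$. For $z\in[0,2^{8\lambda})$, let $z^*$ be the least point of $Z$ with $\lfloor z^*\rfloor=\lfloor z\rfloor$. Put
$$H(\ell,t,z)=(\ell^*(t)-z^*)^2.$$
Passing to representatives preserves boxes of every shape $s\ge0$, so $H$ is admissible. By (2), it is a sum of at most $\operatorname{lp}(J)+1$ terms, each of which satisfies the hypotheses of Lemma 4.

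In a box of shape $s\ge2$, at most $2^s/4+1\le2^s/2$ of the points $z^*$ are within $2^s/8$ of $\ell^*(t)$. The mean of $H$ on the box is therefore at least $4^s/128$, and

$$W(H)\ge|T|\lambda/128\ge\mu\lambda/512.\tag{7}$$

Lemma 4 now gives $129\,\mu^{2^{-k}}(\operatorname{lp}(J)+1)\ge\mu\lambda/512$, which is the required bound.

For the last statement take $\mu=m$ and $k=\lceil\log\log m\rceil$, so that $\mu^{2^{-k}}\le2$. The matching upper bound is Theorem 2. $\square$

The theorem also applies to equal marginals, although it is then not tight. Taking $\mu=\lfloor n^{1/80}\rfloor$ and $k=1$ gives $\operatorname{lp}(R_n\boxtimes R_n)=n^{\Omega(1)}$, which is exponential in the size of the marginal programs.

## 6 Kuznetsov's extensions and second-order cones

The disc $R_\infty$ is a chi-square neighborhood of the uniform density, and a single second-order inequality describes it. One might hope that such inequalities also make Kuznetsov's extension cheap. We show that each of them carries at most the weight of $O(\lambda)$ linear terms. This cancels the factor $\lambda$ in (7) and leaves the factor $\mu$.

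**Theorem 5** *Under the hypotheses of Theorem 4, $\operatorname{soc}(J)\ge c'\mu^{1-2^{-k}}$ for an absolute constant $c'>0$. For every $m\ge3$,*
$$\operatorname{soc}(R_m\boxtimes R_\infty)=\Theta(m),\qquad\operatorname{soc}(R_m\otimes R_\infty)=\Theta(m).$$

*Proof.* Take $H$ from the proof of Theorem 4. It is a sum of at most $4\operatorname{soc}(J)+1$ admissible terms
$$F=\big(x(\ell)\cdot y(t,z)\big)^2,$$
where $x$ and $y$ take finitely many values in $\mathbb R^2$. By (7), it suffices to show that $W(F)=O(\lambda\mu^{2^{-k}})$.

If the vectors $x(\ell)$ do not span the plane, Lemma 4 applies directly. Otherwise take as a basis two of them with the largest absolute determinant, and express $y$ in the dual basis. By Cramer's rule, the coordinates of each $x$ lie in $[-1,1]$. The squared coordinates of each $y$ are values of $F$. In these coordinates, then,
$$\|x\|^2\|y\|^2\le4^{8\lambda+1}.$$

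Let $\xi$ be the direction of $x$ and $\zeta$ the direction perpendicular to $y$, both modulo $\pi$ and chosen arbitrarily for zero vectors. If $\delta\in[0,\pi/2]$ is their distance, then $F=\|x\|^2\|y\|^2\sin^2\delta$.

Cut $\mathbb R/\pi\mathbb Z$ into eight equal half-open arcs $C_j$, numbered cyclically. For $0\le i\le8\lambda$ put
$$F_{ij}=4^{-i-2}\,\|x\|^2\,1_{\{2^i\xi\in C_j\}}\cdot\|y\|^2\,1_{\{2^i\zeta\notin C_{j-1}\cup C_j\cup C_{j+1}\}}.$$
Where $F_{ij}\ne0$ we have $2^i\delta\ge\pi/8$, so $\sin\delta\ge2\delta/\pi\ge2^{-i-2}$. Thus $F_{ij}\le F$, and Lemma 4 applies to $F_{ij}$.

If $\delta>0$, choose $i\ge0$ with $\pi/4<2^i\delta\le\pi/2$. Then $\sin^2\delta\le3\cdot4^{-i}$, and the arcs containing $2^i\xi$ and $2^i\zeta$ are neither equal nor adjacent. If $i\le8\lambda$, this gives $F\le48F_{ij}$ for some $j$. If $i>8\lambda$, it gives $F\le3$. Consequently
$$F\le48\sum_{i,j}F_{ij}+3,\qquad W(F)\le48\cdot8(8\lambda+1)\cdot129\,\mu^{2^{-k}}+1.$$
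This proves the first statement.

For the disc, define $H$ using $\mu=m$, $k=\lceil\log\log m\rceil$ and any integer $n\ge m^{80k}$. The form $\gamma(\theta)^{\mathsf T}P_\ell\gamma(\eta)$ is nonnegative for all angles, so (i) and (ii) remain valid with $R_\infty$ and $G_\infty$ in place of $R_n$ and $G_n$. The same argument gives the lower bound $c'm/2$.

For the upper bound, the two constructions in Theorem 2 use $m$ memberships in $\operatorname{cone}R_\infty$. Each is one second-order inequality. $\square$

## 7 Conclusion

In the linear program of [5], the facets of one marginal can be replaced by a smallest linear description of that marginal. For regular polygons in the range of Theorem 4, any further saving is limited to a constant factor. Second-order cones do not remove the dependence on the number of facets of the other marginal. Three values suffice for this behavior, whereas a binary variable at most doubles the size.

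Most of the cost comes from insisting on the largest, or the smallest, set that satisfies Kuznetsov's condition. An intermediate set can always be described with the product of the marginal sizes, and Theorem 3 shows that this product cannot be avoided in general.

Our bounds concern a single exact description that serves all objective functions; they are not bounds on running time. We have not determined the order of $\operatorname{lp}(R_n\boxtimes R_n)$, which lies between $n^{\Omega(1)}$ and $O(n\log n)$. Nor do the arguments cover semidefinite programs with larger blocks.
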